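\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[The critical horizon of advertising MFG]{Mean Field Games with Carryover Effects: the Critical Horizon of Nonlinear Advertising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an advertising Mean Field Game with a delay in the control and a drift which is linear in the average goodwill of the market. The second derivative of the cost lies between two positive constants. The utilities are concave and displacement monotone, with Lipschitz marginals. We compute an explicit horizon $T^*\in(0,\infty]$ with the following property. If $T<T^*$, the infinite dimensional Mean Field Game system has exactly one solution, for all delay kernels and all such utilities, and this solution yields the value function and the optimal feedback. If $T>T^*$, then for every length of the delay there are a nonnegative kernel, an initial law and such utilities for which uniqueness fails. Finally, for nonnegative kernels and utilities affine in the firm's goodwill, with slopes depending on the market average, we obtain a unique solution on every horizon when the delay is shorter than an explicit threshold.
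\end{abstract}

\maketitle

\section{Introduction}

In the advertising model of Nerlove and Arrow \cite{NA}, a firm spends money in order to sustain a stock of goodwill. Stochastic versions in which the expenditure acts with a delay were developed in \cite{GM,GMS}. When many similar firms compete, one is led to the theory of Mean Field Games (MFG) \cite{LL,HMC}. Ricciardi and Rosestolato \cite{RR} combined these two features. In their main theorem the goodwill follows
\[
dX(s)=\Big[aX(s)+\gamma_0\mu(s)+b_0u(s)+\int_{-d}^0b_1(\theta)u(s+\theta)\,d\theta\Big]ds+\sigma\,dW(s),
\]
where $u$ is the expenditure and $\mu$ is the average goodwill of the market. The cost of $u$ is quadratic, and the utilities are affine in $(X,\mu)$. They solve the MFG system explicitly and verify that the solution gives the value function \cite[Theorem 4.1]{RR}. For these data the best response of a firm does not depend on its competitors, so no fixed point problem has to be solved.

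Much of the work on games with memory, or with an infinite dimensional state, is linear-quadratic \cite{FZ,ANV,FGG,LF,FMP}. In that setting, well-posedness on arbitrary horizons is obtained by Liu and Firoozi \cite{LF} under monotonicity conditions on the coefficients. Fontana, Martini and Pham \cite{FMP} obtain it for completely monotone Volterra kernels, when the diffusion is uncontrolled and the interaction pulls each player towards the mean.

Nonlinear systems in Hilbert spaces are solved in \cite{FGS} under a smoothing assumption, and by \'Swi\k{e}ch and Wessels \cite{SW} for degenerate noise. The latter paper includes an advertising example, and proves uniqueness under separability and Lasry--Lions monotonicity. The term $\gamma_0\mu$ makes our Hamiltonian nonseparable. Fontana \cite{F} treats nonlinear Volterra games, again with an advertising application, in which compactly valued controls act through a change of measure. There the control and the noise pass through the same kernel, whereas here only the control is delayed.

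In this paper we keep the dynamics above and consider coupled, nonlinear data. The cost $L$ is of class $C^2$, with $0<\ell_0=\inf L''\le\sup L''=\ell_1<\infty$. The utilities are concave, have Lipschitz marginals, and are displacement monotone in the sense of \cite{Ah,GMMZ}. Denoting by $r$ the discount rate, we show that well-posedness is governed by
\begin{equation}\label{Tstar}
T^*=\int_0^{\sqrt{\ell_0/\ell_1}}\frac{4\,dy}{|\gamma_0|(1+y^2)+2(2a+\gamma_0-r)y},
\end{equation}
where $T^*=\infty$ if the denominator vanishes somewhere on the closed interval.

If $T<T^*$, the MFG system has a unique solution, which is Lipschitz in the initial law (Theorem \ref{thm:below}). No restriction is placed on the shape or size of the kernel, on the Lipschitz constants of the utilities, or on $\sigma$. For a quadratic cost this covers all horizons when $\max(a,a+\gamma_0)\le r/2$.

If $T>T^*$, then for every $d>0$ and every $\sigma$ we construct a nonnegative kernel, an initial law and utilities with two solutions (Theorem \ref{thm:above}). These utilities are also Lasry--Lions monotone. Hence, for each cost $L$, the number $T^*$ is the exact threshold for well-posedness over the whole class. We do not decide the case $T=T^*$. For a quadratic cost and suitable $a,\gamma_0,r$, uniqueness holds on all horizons without delay although $T^*<\infty$ (Remark \ref{rem:nodelay}), so an arbitrarily short carryover can destroy it.

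We then return to utilities which are affine in $X$, now with a slope that is a nonincreasing Lipschitz function of $\mu$. The explicit formulas of \cite{RR} extend to this case, up to a scalar fixed point equation. For nonnegative kernels, that equation is uniquely solvable on every horizon if $d$ is below an explicit threshold, and the threshold is optimal when $2a+\gamma_0\ge r$ (Theorem \ref{thm:affine}).

The positive result rests on the fact that convolutions commute. The effect of the market can therefore be written as a modification of the control which does not involve the kernel, and after this change of variable the equilibrium condition is monotone. Other ways of uncovering a hidden monotonicity, for games without delay, appear in \cite{GrM,BM}. Measure dependent drifts are treated in \cite{BSYY,BWYY}, and examples of nonuniqueness are given in \cite{BF}. Our verification theorem adapts known tools: the $C^{1,1}$ regularity of convex problems \cite{dFSW} and a Dynkin formula for mild solutions \cite{FG}. To our knowledge, the thresholds and the constructions proving their optimality are new.

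The plan is the following. Section \ref{sec:model} describes the model and its Hilbert space formulation. Section \ref{sec:system} introduces the MFG system and contains the verification theorem. Sections \ref{sec:below} and \ref{sec:above} treat the cases $T<T^*$ and $T>T^*$. Section \ref{sec:affine} is devoted to the particular case.

\section{The problem with nonlinear data}\label{sec:model}

Let $W$ be a real Brownian motion. Let $(\mathcal F_t)$ be the augmented filtration generated by $W$ and by an independent atomless $\sigma$-algebra $\mathcal F_0$. Controls belong to the space $\mathcal U$ of real, progressively measurable, square integrable processes on $[0,T]$, with the scalar product
\[
(u,u')=\E\int_0^Te^{-rt}u(t)u'(t)\,dt .
\]
We write $\mathcal P_2$ for the probability measures with finite second moment, $\mathbf d_2$ for the Wasserstein distance, and $[m]$ for the mean of $m$.

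A firm takes as given a flow $\tilde m_0\in C([0,T];\mathcal P_2(\R))$, with mean $\tilde\mu(s)=[\tilde m_0(s)]$. Starting at time $t$ from the goodwill $x_0$ and the past expenditure $u(t+\cdot)=u_-\in L^2([-d,0])$, it controls
\begin{equation}\label{sdde}
dX(s)=\Big[aX(s)+\gamma_0\tilde\mu(s)+b_0u(s)+\int_{-d}^0b_1(\theta)u(s+\theta)\,d\theta\Big]ds+\sigma\,dW(s)
\end{equation}
and maximizes
\begin{equation}\label{J}
\E\Big[\int_t^Te^{-r(s-t)}\big(f(s,X(s),\tilde m_0(s))-L(u(s))\big)ds+e^{-r(T-t)}g(X(T),\tilde m_0(T))\Big].
\end{equation}
The following conditions are in force in the whole paper.

\begin{hyp}\label{hp}\leavevmode
\begin{enumerate}[a)]
\item $T,d>0$, $r\ge0$, $a,\gamma_0,\sigma,b_0\in\R$ and $b_1\in L^2([-d,0])$.
\item $L\in C^2(\R)$, $\ell_0:=\inf L''>0$ and $\ell_1:=\sup L''<\infty$.
\item $f$ and $g$ are Borel functions, concave and $C^1$ in $x$. The derivatives $f_x,g_x$ are Lipschitz in $(x,m)\in\R\times\mathcal P_2(\R)$, uniformly in $t$. The functions $f(t,0,m)$, $f_x(t,0,m)$ and $g(0,m)$ are bounded on bounded sets.
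\item For all $t$ and all square integrable random variables $\xi,\xi'$,
\[
\E\big[\big(f_x(t,\xi,\law\xi)-f_x(t,\xi',\law\xi')\big)(\xi-\xi')\big]\le0,
\]
and the same holds for $g$.
\end{enumerate}
\end{hyp}

We call the kernel \emph{nonnegative} if $b_0\ge0$ and $b_1\ge0$. We denote by $L^*$ the convex conjugate of $L$, and set $\Phi=(L^*)'=(L')^{-1}$. This is a Lipschitz function of class $C^1$.

Condition d) is displacement monotonicity, written for a maximization problem. It holds if the utilities are concave in $x$ and Lasry--Lions monotone, that is,
\begin{equation}\label{LLmon}
\int_\R\big(f(t,x,m)-f(t,x,m')\big)(m-m')(dx)\le0 .
\end{equation}
Indeed, concavity gives $f_x(t,\xi,m)(\xi-\xi')\le f(t,\xi,m)-f(t,\xi',m)$, and it suffices to add the symmetric inequality and take expectations. The data of \cite[Theorem 4.1]{RR} satisfy Assumptions \ref{hp}, with $\ell_0=\ell_1$.

\subsection{Reformulation in a Hilbert space}
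We use the representation of \cite{VK,GM,RR}. Let $H=\R\times L^2([-d,0])$, $\bo e=(1,0)$ and $\bo b=(b_0,b_1)$. Let $A$ be the generator of the $C_0$-semigroup
\[
e^{tA}\bo x=\Big(e^{at}x_0+\int_{-(t\wedge d)}^0e^{a(t+\theta)}x_1(\theta)\,d\theta,\ x_1(\cdot-t)\ind_{[-d+t,0]}\Big).
\]
For $\bo\xi\in L^2(\mathcal F_t;H)$ and $u\in\mathcal U$ define, for $s\ge t$,
\begin{align}
\bo Z^{t,\bo\xi}(s)&=e^{(s-t)A}\bo\xi+\Big(\int_t^se^{a(s-\tau)}\big[\gamma_0\tilde\mu(\tau)d\tau+\sigma\,dW(\tau)\big]\Big)\bo e,\notag\\
\bo X(s)&=\bo Z^{t,\bo\xi}(s)+\int_t^su(\tau)e^{(s-\tau)A}\bo b\,d\tau .\label{state}
\end{align}
If $\bo\xi=(x_0,x_1)$ with $x_1(\zeta)=\int_{-d}^\zeta b_1(\theta)u_-(\theta-\zeta)d\theta$, the first component $X_0$ of $\bo X$ solves \eqref{sdde} \cite[Proposition 2.1]{RR}. We denote by $\mathcal J(t,\bo\xi,u)$ the functional \eqref{J} with $X=X_0$. The value function is
\[
\mathcal V(t,\bo x)=\sup_{u\in\mathcal U}\mathcal J(t,\bo x,u).
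\]
The control acts on $X_0$ by convolution with the continuous function
\[
\kappa(t)=\langle e^{tA}\bo b,\bo e\rangle=b_0e^{at}+\int_{-(t\wedge d)}^0e^{a(t+\theta)}b_1(\theta)\,d\theta .
\]
We set $c=a+\gamma_0$ and
\[
Ku(t)=\int_0^t\kappa(t-s)u(s)\,ds,\qquad R_\lambda u(t)=\int_0^te^{\lambda(t-s)}u(s)\,ds .
\]
These operators commute, and $(\Id-\gamma_0R_a)^{-1}=\Id+\gamma_0R_c$.

\section{The Mean Field Game system}\label{sec:system}

\subsection{The Hamilton-Jacobi equation}
In this subsection and the next, $\tilde m_0$ is fixed and omitted from the arguments of $f$ and $g$. The equation associated with $\mathcal V$ is
\begin{equation}\label{hjb}
v_t+\tfrac{\sigma^2}2v_{x_0x_0}+\langle A\bo x+\gamma_0\tilde\mu\,\bo e,v_{\bo x}\rangle+L^*(\langle\bo b,v_{\bo x}\rangle)+f(t,x_0)=rv,\qquad v(T,\bo x)=g(x_0).
\end{equation}
Let $\mathcal C$ be the class of continuous functions $v:[0,T]\times H\to\R$ which are Fr\'echet differentiable in $\bo x$, with $v_{\bo x}(t,\cdot)$ Lipschitz and $v_{\bo x}(t,0)$ bounded, uniformly in $t$. For $v\in\mathcal C$ the function $\langle\bo b,v_{\bo x}\rangle$ is continuous, being a uniform limit of difference quotients.

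\begin{definition}
A function $v\in\mathcal C$ is a mild solution of \eqref{hjb} if, for all $(t,\bo x)$ and with $\bo Z=\bo Z^{t,\bo x}$,
\begin{equation}\label{mild}
e^{-rt}v(t,\bo x)=\E\Big[e^{-rT}g(Z_0(T))+\int_t^Te^{-rs}\Psi(s,\bo Z(s))\,ds\Big],
\end{equation}
where $\Psi(s,\bo x)=f(s,x_0)+L^*(\langle\bo b,v_{\bo x}(s,\bo x)\rangle)$.
\end{definition}

\begin{lemma}\label{lem:best}
For $\bo\xi\in L^2(\mathcal F_t;H)$, the functional $\mathcal J(t,\bo\xi,\cdot)$ has a unique maximizer on $[t,T]$. It is characterized by
\begin{equation}\label{foc}
\begin{split}
L'(u(s))=\E\Big[&\int_s^Te^{-r(\tau-s)}\kappa(\tau-s)f_x(\tau,X_0(\tau))\,d\tau\\
&+e^{-r(T-s)}\kappa(T-s)g_x(X_0(T))\,\Big|\,\mathcal F_s\Big].
\end{split}
\end{equation}
Moreover, $\mathcal V$ belongs to $\mathcal C$ and is a mild solution of \eqref{hjb}.
\end{lemma}

\begin{proof}
The functional is continuous, differentiable and strongly concave in $u$, and \eqref{foc} says that its gradient vanishes. Strong concavity gives $\|u\|\le C(1+\|\bo\xi\|_{L^2})$ for the maximizer. Then \eqref{foc} gives
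\begin{equation}\label{ubound}
\E\,u(s)^2\le C(1+\E|\bo\xi|^2)\qquad\text{for a.e. }s.
\end{equation}
In particular $|\mathcal V(t,\bo x)|\le C(1+|\bo x|^2)$.

Since $\mathcal J$ is jointly concave in $(\bo x,u)$, the function $\mathcal V(t,\cdot)$ is concave. The gradient of $\mathcal J(t,\cdot,u)$ is $C$-Lipschitz uniformly in $(t,u)$, so $\mathcal V(t,\cdot)+\frac C2|\cdot|^2$ is convex. A continuous function with these two properties has a $C$-Lipschitz gradient \cite[Theorem 18.15]{BC}. The growth bound then shows that $\mathcal V_{\bo x}(t,0)$ is bounded.

For deterministic $\bo x$, consider the maximizer among the controls adapted to the increments of $W$ after $t$. By independence it satisfies \eqref{foc}, so it is optimal. Pasting such controls, and using \eqref{foc} again, we get
\[
\max_u\mathcal J(t,\bo\xi,u)=\E\,\mathcal V(t,\bo\xi)
\]
for simple $\bo\xi$. Both sides are concave and bounded on bounded subsets of $L^2$, hence continuous, so the identity holds for all $\bo\xi$. Splitting the control at $s=t+\delta$, we obtain
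\begin{equation}\label{dpp}
\mathcal V(t,\bo x)=\max_u\E\Big[\int_t^se^{-r(\tau-t)}\big(f(\tau,X_0(\tau))-L(u(\tau))\big)d\tau+e^{-r\delta}\mathcal V(s,\bo X(s))\Big].
\end{equation}

Let $\bo Z=\bo Z^{t,\bo x}$ and $q=\langle\bo b,\mathcal V_{\bo x}(s,e^{\delta A}\bo x)\rangle$. In \eqref{dpp} we may consider only controls satisfying \eqref{ubound}, and these include the constant $\Phi(q)$ if $C$ is large. For such controls we have, in $L^2(\Omega;H)$,
\[
\bo X(s)-\bo Z(s)=\bo b\int_t^su\,d\tau+o(\delta)(1+|\bo x|),\qquad \bo Z(s)-e^{\delta A}\bo x=O(\sqrt\delta).
\]
By Taylor's formula, the control contributes $\E\int_t^s(qu-L(u))d\tau+o(\delta)(1+|\bo x|^2)$ to \eqref{dpp}. Therefore, uniformly in $(t,\bo x)$,
\begin{equation}\label{onestep}
\begin{split}
\mathcal V(t,\bo x)={}&\E\Big[\int_t^se^{-r(\tau-t)}f(\tau,Z_0(\tau))\,d\tau+e^{-r\delta}\mathcal V(s,\bo Z(s))\Big]\\
&+\delta L^*(q)+o(\delta)(1+|\bo x|^2).
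\end{split}
\end{equation}
It follows that $|\mathcal V(t,\bo x)-\mathcal V(s,e^{\delta A}\bo x)|\le C\sqrt\delta(1+|\bo x|^2)$. Hence $\mathcal V$ is continuous and belongs to $\mathcal C$. Finally, apply \eqref{onestep} at the points $(t_i,\bo Z(t_i))$ of a partition of $[t,T]$, multiply by $e^{-rt_i}$, take expectations and sum. As the mesh vanishes, dominated convergence gives \eqref{mild}.
\end{proof}

\subsection{A verification theorem}

\begin{theorem}\label{thm:ver}
For every $T$ and every flow $\tilde m_0$, the value function $\mathcal V$ is the only mild solution of \eqref{hjb}. For every $\bo\xi\in L^2(\mathcal F_t;H)$, the optimal control is
\begin{equation}\label{feedback}
u(s)=\Phi\big(\langle\bo b,\mathcal V_{\bo x}(s,\bo X(s))\rangle\big),
\end{equation}
and the closed loop equation \eqref{state}, \eqref{feedback} has a unique solution.
\end{theorem}

\begin{proof}
Let $v$ be a mild solution and let $u\in\mathcal U$. Take a partition $(t_i)$ of $[t,T]$ with mesh $\delta$, and set $\bo Z^i=\bo Z^{t_i,\bo X(t_i)}$. By \eqref{mild} and the Markov property,
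\[
\E\,e^{-rt_i}v(t_i,\bo X(t_i))=\E\Big[e^{-rt_{i+1}}v(t_{i+1},\bo Z^i(t_{i+1}))+\int_{t_i}^{t_{i+1}}e^{-rs}\Psi(s,\bo Z^i(s))\,ds\Big].
\]
On $[t_i,t_{i+1}]$ we have $|\bo X-\bo Z^i|^2\le C\delta\int_{t_i}^{t_{i+1}}u^2ds$. Also, $|\Psi(s,\bo x)-\Psi(s,\bo y)|\le C(1+|\bo x|+|\bo y|)|\bo x-\bo y|$. So replacing $\bo Z^i$ by $\bo X$ in all the integrals produces a total error $O(\sqrt\delta)$. Moreover,
\begin{align*}
v(t_{i+1},\bo Z^i(t_{i+1}))={}&v(t_{i+1},\bo X(t_{i+1}))+O\Big(\delta\int_{t_i}^{t_{i+1}}u^2ds\Big)\\
&-\int_{t_i}^{t_{i+1}}u(s)\big\langle e^{(t_{i+1}-s)A}\bo b,v_{\bo x}(t_{i+1},\bo X(t_{i+1}))\big\rangle\,ds .
\end{align*}
Summing over $i$ and letting $\delta\to0$, we find, with $q(s)=\langle\bo b,v_{\bo x}(s,\bo X(s))\rangle$,
\[
\E\,v(t,\bo\xi)=\mathcal J(t,\bo\xi,u)+\E\int_t^Te^{-r(s-t)}\big[L(u)+L^*(q)-uq\big]ds .
\]
The integrand is nonnegative, and vanishes exactly when $u=\Phi(q)$. This feedback is Lipschitz in the state, so Picard iteration gives a unique solution of the closed loop equation. Thus $v=\mathcal V$, and \eqref{feedback} is optimal.
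\end{proof}

\subsection{The Fokker-Planck equation and the equilibrium condition}
Fix $\overline m\in\mathcal P_2(H)$ and an $\mathcal F_0$-measurable $\bo\xi$ with law $\overline m$. For a flow $m$ of measures on $H$, let $m_0$ be its first marginal and $\mu=[m_0]$. The MFG system consists of \eqref{hjb}, with $\tilde m_0=m_0$, and of
\begin{equation}\label{fp}
m_t-\tfrac{\sigma^2}2m_{x_0x_0}+\operatorname{div}\Big(m\big[A\bo x+\gamma_0\mu\,\bo e+\Phi(\langle\bo b,v_{\bo x}\rangle)\bo b\big]\Big)=0,\qquad m(0)=\overline m .
\end{equation}
We interpret \eqref{fp} in the probabilistic sense.

\begin{definition}
A solution of the MFG system is a pair $(v,m)\in\mathcal C\times C([0,T];\mathcal P_2(H))$ with the following two properties. The function $v$ is a mild solution of \eqref{hjb} with $\tilde m_0=m_0$. For each $t$, $m(t)$ is the law at time $t$ of the corresponding closed loop process started from $\bo\xi$ at time $0$.
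\end{definition}

We now reduce the system to one equation in $\mathcal U$. Let
\[
Y(t)=\langle e^{tA}\bo\xi,\bo e\rangle+\sigma\int_0^te^{a(t-s)}dW(s).
\]
If all firms use the control $u$, the goodwill satisfies $X^u=Y+\gamma_0R_a\E X^u+Ku$. Taking expectations, we find $R_a\E X^u=R_c(\E Y+K\E u)$. Since $K$ and $R_c$ commute,
\begin{equation}\label{key}
X^u=Y+\gamma_0R_c\E Y+KSu,\qquad Su:=u+\gamma_0R_c\E u .
\end{equation}
The operator $S$ is an isomorphism of $\mathcal U$, with inverse $\Id-\gamma_0R_a\E$, and it does not depend on the kernel.

Let $\Lambda(u)\in\mathcal U$ be the right-hand side of \eqref{foc} with $X_0=X^u$ and $\tilde m_0=\law X^u$. We call $u$ an \emph{equilibrium control} if
\begin{equation}\label{eq}
L'(u)=\Lambda(u).
\end{equation}
By Lemma \ref{lem:best}, this means that $u$ is the best response to the flow $\law X^u$. By Theorem \ref{thm:ver}, equilibrium controls and solutions of the MFG system are in one-to-one correspondence, through $m_0=\law X^u$, $v=\mathcal V$ and \eqref{feedback}.

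\section{Solution below the critical horizon}\label{sec:below}

Set $\eta=2a+\gamma_0-r$ and, for $z\in\R$,
\[
\Theta(z)=\int_0^{\sqrt{\ell_0/\ell_1}}\frac{4\,dy}{|\gamma_0|(1+y^2)+2zy},
\]
with the same convention as in \eqref{Tstar}. Then $T^*=\Theta(\eta)$, and $\Theta$ is nonincreasing. For a quadratic cost, $T^*=\infty$ if and only if $\gamma_0=0$ or $\max(a,c)\le r/2$.

For $u\in\mathcal U$ and a measurable process $\ell$ with values in $[\ell_0,\ell_1]$, define
\[
\mathcal E(\ell,u)=\E\int_0^Te^{-rt}\ell\,u\,(u+\gamma_0\nu)\,dt,\qquad\text{where }\ \nu'=c\nu+\E u,\quad\nu(0)=0 .
\]
Note that $u+\gamma_0\nu=Su$.

\begin{lemma}\label{lem:energy}
The following statements hold for every real $r$.
\begin{enumerate}[(i)]
\item If $T<T^*$, there is $\eps_0>0$ such that $\mathcal E(\ell,u)\ge\eps_0\|u\|^2$ for all $\ell$ and $u$.
\item If $T>T^*$, then $\mathcal E(\ell,u)<0$ for some deterministic $u$ and some deterministic step function $\ell$ with values in $\{\ell_0,\ell_1\}$.
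\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the maximal solution of
\[
P'=D(P),\quad P(0)=0,\qquad D(p)=\eta p+\max_{\ell_0\le\ell\le\ell_1}\Big(\frac{\gamma_0^2\ell}4+\frac{p^2}\ell\Big).
\]
We first show that its lifetime is $T^*$. If $\gamma_0=0$, then $P=0$. Otherwise $D(0)>0$. In that case $P$ is global if $D$ has a positive zero, and blows up at time $\int_0^\infty dp/D(p)$ if it has none.

The maximum in $D$ is attained at $\ell_1$ for $0\le p\le p_*:=|\gamma_0|\sqrt{\ell_0\ell_1}/2$, and at $\ell_0$ for $p\ge p_*$. Substitute $p=|\gamma_0|\ell_1y/2$ on $[0,p_*]$, and $p=|\gamma_0|\ell_0/(2y)$ on $[p_*,\infty)$. In both cases $y$ runs between $0$ and $\sqrt{\ell_0/\ell_1}$, and
\[
\frac{|dp|}{D(p)}=\frac{2\,|dy|}{|\gamma_0|(1+y^2)+2\eta y}.
\]
So the lifetime is $T^*$.

Let $0\le t_1<T$ with $T-t_1<T^*$. On $[t_1,T]$ set $p(t)=P(T-t)$ and $z=u+(\gamma_0/2-p/\ell)\nu$. We have
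\[
(e^{-rt}p\nu^2)'=e^{-rt}\big[(p'+(2c-r)p)\nu^2+2p\nu\,\E u\big].
\]
Subtracting this derivative and completing the square, we get
\begin{equation}\label{square}
\begin{split}
\E\int_{t_1}^Te^{-rt}\ell u(u+\gamma_0\nu)\,dt={}&-e^{-rt_1}p(t_1)\nu(t_1)^2+\E\int_{t_1}^Te^{-rt}\ell z^2dt\\
&+\E\int_{t_1}^Te^{-rt}\Big(D(p)-\eta p-\frac{\gamma_0^2\ell}4-\frac{p^2}\ell\Big)\nu^2dt .
\end{split}
\end{equation}

(i) With $t_1=0$ we obtain $\mathcal E(\ell,u)\ge\ell_0\|z\|^2$. Since $\nu'=\big(c-\gamma_0/2+p\,\E[1/\ell]\big)\nu+\E z$, Gronwall's lemma gives $\|u\|\le C\|z\|$.

(ii) Let $T-T^*<t_1<T$. On $[0,t_1]$ take $\ell=\ell_0$, $\nu=t/t_1$ and $u=\nu'-c\nu$. On $[t_1,T]$ let $\ell$ be the maximizer in $D(p(t))$, which is a step function, and let $u$ be given by the linear feedback $z=0$. As $t_1\downarrow T-T^*$, the integral over $[0,t_1]$ stays bounded. By \eqref{square}, the integral over $[t_1,T]$ equals $-e^{-rt_1}P(T-t_1)$, which tends to $-\infty$.
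\end{proof}

\begin{theorem}\label{thm:below}
Let Assumptions \ref{hp} hold and let $T<T^*$. For every $\overline m\in\mathcal P_2(H)$, the MFG system has exactly one solution $(v,m)$. The function $v$ is the value function against $m_0$, and the optimal control is \eqref{feedback}. If $m'$ is the flow corresponding to another initial law $\overline m'$, then
\[
\sup_{t\le T}\mathbf d_2(m(t),m'(t))\le C\,\mathbf d_2(\overline m,\overline m'),
\]
with $C$ independent of $\overline m$ and $\overline m'$.
\end{theorem}

\begin{proof}
Let $\mathcal M(u)=L'(u)-\Lambda(u)$. By Assumptions \ref{hp} and \eqref{key}, $\mathcal M$ is Lipschitz on $\mathcal U$. Take $u^1,u^2\in\mathcal U$ and write $\Delta$ for the corresponding differences, with $f_x$ and $g_x$ evaluated at $(X^{u^i},\law X^{u^i})$. By Fubini's theorem, for every $y\in\mathcal U$,
\begin{equation}\label{dual}
(\Delta\Lambda,y)=\E\Big[\int_0^Te^{-rt}\Delta f_x\,Ky\,dt+e^{-rT}\Delta g_x\,Ky(T)\Big].
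\end{equation}
Choose $y=S\Delta u$. Then $Ky=\Delta X$ by \eqref{key}, so the right-hand side is nonpositive by Assumption d). Since $\Delta L'=\ell\,\Delta u$ with $\ell_0\le\ell\le\ell_1$, Lemma \ref{lem:energy} gives
\begin{equation}\label{strong}
(\Delta\mathcal M,S\Delta u)\ge\mathcal E(\ell,\Delta u)\ge\eps_0\|\Delta u\|^2 .
\end{equation}
Hence $\mathcal M\circ S^{-1}$ is Lipschitz and strongly monotone. For small $\eps>0$, the map $\Id-\eps\,\mathcal M\circ S^{-1}$ is therefore a contraction, and \eqref{eq} has exactly one solution. The statements on $v$ follow from Theorem \ref{thm:ver}.

Finally, choose the two initial data $\bo\xi,\bo\xi'$ optimally coupled. Replacing one by the other changes $\mathcal M(u)$ by at most $C\|\bo\xi-\bo\xi'\|_{L^2}$. By \eqref{strong}, the two equilibrium controls are at a distance of the same order. The estimate then follows from \eqref{key} and \eqref{state}.
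\end{proof}

\begin{remark}\label{rem:nodelay}
Suppose that $b_1=0$, $b_0\ne0$, $L$ is quadratic, $a\le r/2$ and $\eta\le0$. Then there is at most one solution, whatever $T$. Given two equilibrium controls, set $z=e^{(a-r)t}\Delta X$ and take $y=e^{at}z'/b_0$ in \eqref{dual}. Then $Ky=e^{(2a-r)t}\Delta X$, so $(\Delta u,y)\le0$. Since $b_0\Delta u=e^{(r-a)t}\big(z'+(r-2a)z-\gamma_0\E z\big)$, this reads
\[
\E\int_0^T(z')^2dt+\frac{r-2a}2\operatorname{Var}z(T)-\frac\eta2\big(\E z(T)\big)^2\le0,
\]
whence $z=0$. For example, this applies to $a=-1$, $\gamma_0=2$, $r=0$, for which $T^*=\pi/2$.
\end{remark}

\section{Multiple solutions beyond the critical horizon}\label{sec:above}

We begin with some notation for deterministic functions of time, on which $S$ acts as $\Id+\gamma_0R_c$. Let $K^\top$ be the adjoint of $K$ in the unweighted space $L^2(0,T)$, and let $\kappa_t(s)=\kappa(t-s)\ind_{\{s<t\}}$. By \eqref{foc}, the best response for the utilities $f=e^{rt}\pi(t)x$, $g=0$ is
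\[
U[\pi](s)=\Phi\big(e^{rs}K^\top\pi(s)\big).
\]
The map $U$ is continuously differentiable on $L^\infty(0,T)$. Its derivative at $\pi_0$ is $\pi\mapsto wK^\top\pi$, with $w=e^{rs}/L''(U[\pi_0])$.

For a weight $w=e^{rs}/\ell(s)$ with $\ell_0\le\ell\le\ell_1$, we set
\begin{align*}
\mathcal B(\phi,\psi)&=\int_0^T\phi\,S(w\psi)\,ds,& G(t,s)&=\mathcal B(\kappa_t,\kappa_s),\\
(\phi,\psi)_w&=\int_0^Tw\phi\psi\,ds,& G^0(t,s)&=(\kappa_t,\kappa_s)_w .
\end{align*}
The continuous functions $G$ and $G^0$ are the kernels of the operators $KSwK^\top$ and $KwK^\top$, which we denote by the same letters. In the uniform norm, they depend continuously on $\kappa\in L^2$ and, for bounded $\kappa$, on $w\in L^2$.

Let $T>T^*$. In Lemma \ref{lem:energy}(ii), we may replace $\ell_0,\ell_1$ by nearby values taken by $L''$. Setting $\phi=u/w$, we obtain a step function $\bar u$ and a function $\phi\in L^2(0,T)$ such that
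\begin{equation}\label{neg}
w=e^{rs}/L''(\bar u),\qquad\mathcal B(\phi,\phi)<0 .
\end{equation}

The inequality \eqref{neg} is integrated in time, while monotone utilities require an inequality at each time. To pass from one to the other, we use a second perturbation with zero mean over the population, whose effect is described by $G^0$.

\begin{lemma}\label{lem:matrix}
Let $T>T^*$ and $d>0$, and let $w$ be as in \eqref{neg}. There exist a nonnegative kernel with $b_0>0$, times $0<t_1<\dots<t_N\le T$ and vectors $p,q\in\R^N$ such that
\begin{equation}\label{matrix}
p_i\sum_jG(t_i,t_j)p_j+q_i\sum_jG^0(t_i,t_j)q_j<0\qquad\text{for every }i .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau=T/N$, $t_j=j\tau$ and $e_j(s)=e^{a(t_j-s)}\ind_{\{s<t_j\}}$, so that $e_0=0$. The span of $e_1,\dots,e_{N-1}$ consists of the products of $e^{-as}$ with the step functions on the grid that vanish on the last cell. We can therefore fix $N$ so large that $\tau<d$ and \eqref{neg} holds for some $\phi=\sum_{j=2}^Np_je_{j-1}$. Put $p_1=0$.

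For the moment take $b_0=\eps$, and let $b_1$ be the Dirac mass at $-\tau$. This means that $\kappa(t)=\eps e^{at}+e^{a(t-\tau)}\ind_{\{t>\tau\}}$, and so
\[
k_j:=\kappa_{t_j}=\eps e_j+e_{j-1}.
\]
As $\eps\to0$, the first term of \eqref{matrix} tends to $\alpha_i=p_i\mathcal B(e_{i-1},\phi)$. We have $\sum_i\alpha_i=\mathcal B(\phi,\phi)=-N\vartheta$ for some $\vartheta>0$. The numbers $\beta_i=-\alpha_i-\vartheta$ have zero sum. We shall choose $q$, depending on $\eps$, so that the second term of \eqref{matrix} tends to $\beta_i$.

We use the scalar product $(\cdot,\cdot)_w$. The Gram matrix of $k_2,\dots,k_N$ has a bounded inverse as $\eps\to0$, because $e_1,\dots,e_{N-1}$ are linearly independent. Moreover,
\[
\sum_{j=1}^N(-\eps)^{j-1}k_j=-(-\eps)^Ne_N .
\]
Subtract from this function its projection on the span of $k_2,\dots,k_N$. We obtain $n=\sum_jn_jk_j$, orthogonal to $k_2,\dots,k_N$, with
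\[
\|n\|_w=O(\eps^N),\qquad n_j=(-\eps)^{j-1}+O(\eps^N).
\]
Let $z=\sum_{j\ge2}z_jk_j$ solve $(k_i,z)_w=\beta_i/n_i$ for $i\ge2$, and put $z_1=0$. Then $z_j=O(\eps^{1-N})$. Define
\[
q_j=Mn_j+z_j/M,\qquad M^2=\eps^{1-2N}.
\]
For $i\ge2$, the second term of \eqref{matrix} equals
\[
q_i\,(k_i,Mn+z/M)_w=\beta_i+\frac{z_i\beta_i}{M^2n_i}=\beta_i+O(\eps).
\]
The sum of these terms over all $i\ge1$ is $\|Mn+z/M\|_w^2=O(\eps)$. Since $\sum_i\beta_i=0$, the term with $i=1$ is $\beta_1+O(\eps)$.

Hence the left-hand side of \eqref{matrix} tends to $-\vartheta$ for every $i$. Fix a small $\eps$, and replace the Dirac mass by a smooth probability density concentrated near $-\tau$. This changes $\kappa$ arbitrarily little in $L^2$, so \eqref{matrix} persists.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $b_0>0$, and suppose that \eqref{matrix} holds with $w=e^{rs}/L''(\bar u)$ for a step function $\bar u$. Then there are a finite union of intervals $\mathcal I\subset[0,T]$ and bounded Borel functions $\pi_0,\pi,\rho$, with $\pi=\rho=0$ outside $\mathcal I$, such that
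\begin{equation}\label{pointwise}
\sup_{\mathcal I}\big(\pi\,G\pi+\rho\,G^0\rho\big)<0\qquad\text{for the weight }e^{rs}/L''(U[\pi_0]).
\end{equation}
If $q=0$, then $\rho=0$.
\end{lemma}

\begin{proof}
Let $\mathcal I=\bigcup_j[t_j-\delta,t_j]$, with $\pi=p_j/\delta$ and $\rho=q_j/\delta$ on the $j$-th interval. For small $\delta$, continuity of $G$ and $G^0$ gives the inequality for the weight $w$.

If $K\psi=0$, differentiation shows that $\psi$ solves a homogeneous Volterra equation of the second kind, because $b_0>0$. Thus $K$ is injective, and $K^\top(L^\infty)$ is dense in $L^2$. Choose $\pi_0$ such that $e^{rs}K^\top\pi_0$ is close to $L'(\bar u)$ in $L^2$. Then $U[\pi_0]$ is close to $\bar u$. As $L''$ is continuous and takes values in $[\ell_0,\ell_1]$, the new weight is close to $w$ in $L^2$.
\end{proof}

\begin{theorem}\label{thm:above}
Fix $a,\gamma_0,\sigma\in\R$, $r\ge0$, $d>0$ and a cost $L$ as in Assumption b). Let $T>T^*$. There exist a nonnegative kernel, an initial law supported on two points and a utility $f$ such that, with $g=0$, Assumptions \ref{hp} hold and the MFG system has at least two solutions. Moreover, $f_x$ is bounded and $f$ satisfies \eqref{LLmon}.
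\end{theorem}

\begin{proof}
Take the kernel of Lemma \ref{lem:matrix} and the functions of Lemma \ref{lem:spread}. Let $\zeta$ be $\mathcal F_0$-measurable and equal to $\pm1$ with probability $1/2$.

\emph{Step 1: two types of firms.} For $j=0,1$ and $\lambda>0$ set
\[
\Pi_j=\pi_0-\lambda\zeta+j\lambda^2(\pi+\zeta\rho),\qquad y_j=KS\,U[\Pi_j],
\]
where $S$ is the operator in \eqref{key}. Since $\E\zeta=0$, we have $\lambda^{-2}(y_1-y_0)\to G\pi+\zeta G^0\rho$ uniformly as $\lambda\to0$. Hence
\[
\lambda^{-4}\,\E\big[(\Pi_1-\Pi_0)(y_1-y_0)\big]\to\pi\,G\pi+\rho\,G^0\rho\qquad\text{uniformly in }t.
\]
By \eqref{pointwise}, we can fix $\lambda$ such that $\lambda|\rho|\le1$ and
\begin{equation}\label{types}
\sup_{\mathcal I}\E\big[(\Pi_1-\Pi_0)(y_1-y_0)\big]<0 .
\end{equation}

\emph{Step 2: two auxiliary games.} Consider the utilities
\[
f^j(t,x)=e^{rt}\Big[\big(\pi_0+j\lambda^2\pi\big)(t)\,x-\big(\lambda-j\lambda^2\rho\big)(t)\sqrt{1+x^2}\Big],\qquad g=0 .
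\]
They are concave in $x$, and $f^j_x\to e^{rt}\Pi_j$ uniformly in $t$ as $\zeta x\to+\infty$. Take $\bo\xi=x_*\zeta\bo e$ with $x_*>0$, so that $\E Y=0$.

For $\mu\in C([0,T])$, let $u^\mu$ be the best response for $f^j$ when $\tilde\mu=\mu$. By \eqref{foc}, $|u^\mu|\le C$ with $C$ independent of $\mu$ and $x_*$. By strong concavity, $\mu\mapsto u^\mu\in\mathcal U$ is continuous. Thus $\mu\mapsto KS\E u^\mu$ is a continuous map of $C([0,T])$ into a compact subset, and it has a fixed point by Schauder's theorem. By \eqref{key}, the corresponding control $u^j$ is an equilibrium control for $f^j$. Its goodwill is
\[
X^j(t)=x_*\zeta e^{at}+\sigma\int_0^te^{a(t-s)}dW(s)+KSu^j(t).
\]

Let $x_*\to\infty$. Almost surely, $\zeta X^j\to+\infty$ uniformly in $t$. As $\Pi_j$ is $\mathcal F_0$-measurable, \eqref{foc} gives $u^j\to U[\Pi_j]$ in $\mathcal U$. Consequently $X^1-X^0\to y_1-y_0$ in $L^2(\Omega;C([0,T]))$. Set $\psi=f^1-f^0$, which vanishes for $t\notin\mathcal I$. By the mean value theorem,
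\[
\Gamma(t):=\E\big[\psi(t,X^1(t))-\psi(t,X^0(t))\big]\to e^{rt}\,\E\big[(\Pi_1-\Pi_0)(y_1-y_0)\big](t)
\]
uniformly in $t$. By \eqref{types}, we can fix $x_*$ such that $\sup_{\mathcal I}\Gamma<0$.

\emph{Step 3: one game with both equilibria.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Set $f=f^0$ for $t\notin\mathcal I$. For $t\in\mathcal I$ set
\begin{gather*}
f(t,x,m)=f^0(t,x)+\chi(z(t,m))\,\psi(t,x),\\
z(t,m)=\frac1{\Gamma(t)}\Big(\int\psi(t,y)\,m(dy)-\E\,\psi(t,X^0(t))\Big).
\end{gather*}
For each $(t,m)$, $f$ is a convex combination of $f^0$ and $f^1$, so it is concave in $x$. Its derivative $f_x$ is bounded and Lipschitz in $(x,m)$. For $t\in\mathcal I$, writing $z=z(t,m)$ and $z'=z(t,m')$, the left-hand side of \eqref{LLmon} is
\[
\Gamma(t)\,\big(\chi(z)-\chi(z')\big)(z-z')\le0 .
\]
So Assumptions \ref{hp} hold. Finally, $z(t,\law X^j(t))=j$, and therefore $f(t,\cdot,\law X^j(t))=f^j(t,\cdot)$. Both $u^0$ and $u^1$ are then equilibrium controls for $f$. Their flows are different, because $\Gamma\neq0$ on $\mathcal I$.
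\end{proof}

\section{Solution in a particular case}\label{sec:affine}

We now take
\begin{equation}\label{data}
f(t,x,m)=x\,\varphi(t,[m])+f_1(t,m),\qquad g(x,m)=x\,\varphi_T([m])+g_1(m).
\end{equation}
Here $\varphi(t,\cdot)$ and $\varphi_T$ are nonincreasing and uniformly Lipschitz, $\varphi(\cdot,0)$ is bounded, all the functions are Borel, and $f_1,g_1$ are bounded on bounded sets. Assumptions c) and d) are then satisfied. In this model, the revenue from a unit of goodwill decreases as the market average grows.

Given a flow $m_0$ with mean $\mu$, define
\begin{equation}\label{hk}
\begin{split}
\bo h^\mu(t)={}&\varphi_T(\mu(T))\,e^{(T-t)(A^*-r)}\bo e+\int_t^T\varphi(s,\mu(s))\,e^{(s-t)(A^*-r)}\bo e\,ds,\\
k(t)={}&e^{-r(T-t)}g_1(m_0(T))\\
&+\int_t^Te^{-r(s-t)}\Big[\gamma_0\mu(s)h_0^\mu(s)+f_1(s,m_0(s))+L^*(\langle\bo b,\bo h^\mu(s)\rangle)\Big]ds .
\end{split}
\end{equation}
By \eqref{state} and Fubini's theorem, with $q=\langle\bo b,\bo h^\mu\rangle$,
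\[
\mathcal J(t,\bo x,u)=\langle\bo h^\mu(t),\bo x\rangle+k(t)-\E\int_t^Te^{-r(s-t)}\big[L(u)+L^*(q)-uq\big]ds .
\]
Hence $\mathcal V=\langle\bo h^\mu,\bo x\rangle+k$, and the optimal control is $\Phi(q)$. By \eqref{key}, the solutions of the MFG system correspond to the solutions $\mu\in C([0,T])$ of
\begin{equation}\label{fixed}
\mu=\mathcal T\mu:=S\E Y+KS\,\Phi(\langle\bo b,\bo h^\mu\rangle).
\end{equation}
If $\varphi$ and $\varphi_T$ do not depend on the mean, $\mathcal T$ is constant. For square integrable initial data we thus recover \cite[Theorem 4.1]{RR}, for all $T$ and $d$.

To solve \eqref{fixed} in general we look at the principal minors of $G$, in the spirit of the univalence theorem of Gale and Nikaido \cite{GN}. Let
\[
d^*=\Theta(|\eta|)=\min\{\Theta(\eta),\Theta(-\eta)\}.
\]

\begin{lemma}\label{lem:minors}
Let the kernel be nonnegative and let $d<d^*$. For every $T$, every weight $w=e^{rs}/\ell(s)$ with $\ell_0\le\ell\le\ell_1$, and all $t_1,\dots,t_n\in[0,T]$, we have $\det[G(t_i,t_j)]\ge0$.
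\end{lemma}

\begin{proof}
By continuity and symmetry, we may assume $b_0>0$ and $0<t_1<\dots<t_n$. It suffices to prove that the determinant is not zero. Indeed, replacing $(a,\gamma_0,r)$ by $\lambda(a,\gamma_0,r)$, with $0\le\lambda\le1$, does not decrease $d^*$, and for $\lambda=0$ we have a Gram determinant.

Suppose that $\sum_jG(t_i,t_j)p_j=0$ for all $i$. Set $\phi=\sum_jp_j\kappa_{t_j}$, $u=w\phi$ and $\nu=R_cu$, so that $Su=u+\gamma_0\nu=\nu'-a\nu$. Let $I_j=[(t_j-d)^+,t_j]$, and consider the positive measures
\[
\beta_j(ds)=b_0\delta_{t_j}(ds)+b_1(s-t_j)\ind_{I_j}(s)\,ds .
\]
In the sense of measures, $d\phi+a\phi\,ds=-\sum_jp_j\beta_j$. An integration by parts gives
\begin{equation}\label{zero}
\int\nu\,d\beta_i=\int_0^T\kappa_{t_i}(\nu'-a\nu)\,ds=\sum_jG(t_i,t_j)p_j=0 .
\end{equation}
So $\nu$ has a zero in each $I_i$.

Let $F=\phi\nu$, which is right continuous, and let $[s_1,s_2]$ be a connected component of $\bigcup_jI_j$. By \eqref{zero},
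\begin{equation}\label{increment}
F(s_2)-F(s_1)=\int_{s_1}^{s_2}e^{-rs}\ell\,u\,(u+\gamma_0\nu)\,ds .
\end{equation}
Choose one zero of $\nu$ in each $I_j\subset[s_1,s_2]$. Cut $[s_1,s_2]$ at these zeros and at the midpoints between consecutive ones. Every piece has length at most $d$, and $\nu$ vanishes at one of its endpoints.

If $\nu$ vanishes at the left endpoint, Lemma \ref{lem:energy}(i) applies, since $d<\Theta(\eta)$. If it vanishes at the right endpoint, we reverse time. This replaces $(a,\gamma_0,r,u)$ by $(-a,-\gamma_0,-r,-u)$, and the lemma applies since $d<\Theta(-\eta)$. Thus \eqref{increment} is nonnegative, and it is positive unless $u=0$ a.e.\ on $[s_1,s_2]$.

Outside $\bigcup_jI_j$ we have $F'=\gamma_0F+w\phi^2$. Since $F(0)=0$, we can proceed from left to right and conclude that $F(t_n)>0$ unless $\phi=0$ a.e.\ on $[0,t_n]$. But $\phi(t_n)=0$, so $F(t_n)=0$ and $\phi=0$. The jump of $\phi$ at $t_j$ is $-b_0p_j$, and therefore $p=0$.
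\end{proof}

\begin{theorem}\label{thm:affine}
Fix $a,\gamma_0,\sigma\in\R$, $r\ge0$, a cost $L$ as in Assumption b), and $\overline m\in\mathcal P_2(H)$.
\begin{enumerate}[(i)]
\item Let $d<d^*$. For every $T$, every nonnegative kernel and all utilities of the form \eqref{data}, the MFG system has exactly one solution. Its value function is
\[
v(t,\bo x)=\langle\bo h^\mu(t),\bo x\rangle+k(t),
\]
where $\bo h^\mu,k$ are given by \eqref{hk} and $\mu$ is the unique solution of \eqref{fixed}.
\item Let $\min(T,d)>T^*$. There are a nonnegative kernel and utilities of the form \eqref{data} for which the system has at least two solutions. If $L$ is quadratic, there are also such data for which it has no solution.
\end{enumerate}
In particular, if $2a+\gamma_0\ge r$, then $d^*=T^*$ and the threshold in (i) cannot be increased.
\end{theorem}

\begin{proof}
(i) Taking difference quotients of $\Phi$, $\varphi$ and $\varphi_T$, we can write
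\[
\mathcal T\mu-\mathcal T\mu'=-GQ(\mu-\mu'),\qquad (GQy)(t):=\int_{[0,T]}G(t,s)y(s)\,Q(ds).
\]
Here $G$ corresponds to a weight as in Lemma \ref{lem:minors}, and $Q$ is a positive measure. Both depend on $\mu,\mu'$, but $\sup|G|$ and the mass of $Q$ are bounded independently of them. For $0\le\lambda\le1$, the Fredholm determinant of $\Id+\lambda GQ$ satisfies
\[
1+\sum_{n\ge1}\frac{\lambda^n}{n!}\int\det[G(t_i,t_j)]\,Q(dt_1)\cdots Q(dt_n)\ge1 .
\]
By Fredholm's theorem \cite[Chapter 24]{Lax}, this operator is invertible on $C([0,T])$, and its resolvent kernel is the first Fredholm minor divided by the determinant. By Hadamard's inequality, the minor is bounded in terms of $\sup|G|$ and the mass of $Q$. Hence the inverse is bounded uniformly in $\lambda,\mu,\mu'$.

Uniqueness follows at once. If $\mu=\lambda\mathcal T\mu$, taking $\mu'=0$ gives $(\Id+\lambda GQ)\mu=\lambda\mathcal T0$, so $\mu$ is bounded a priori. As $\mathcal T$ is continuous and compact, Schaefer's theorem gives existence.

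(ii) Let $T'=\min(T,d)$. Choose $\bar u$ and $\phi$ as in \eqref{neg} for the horizon $T'$. By density, we may assume $\phi\in C^1([0,T'])$ and $\phi(T')>0$. Extend $\phi$ and $\bar u$ by zero to $[0,T]$.

Put $\tilde\kappa=\phi(T'-\cdot)$ and $\kappa=R_\lambda\tilde\kappa$ on $[0,T']$. This function $\kappa$ corresponds to $b_0=0$ and
\[
b_1(-t)=\kappa'(t)-a\kappa(t)=\tilde\kappa(0)e^{\lambda t}+R_\lambda(\tilde\kappa'-a\tilde\kappa)(t),\qquad0\le t\le T',
\]
with $b_1(-t)=0$ for $t>T'$. For large $\lambda$ this kernel is nonnegative.

Since $\kappa(0)=0$ and $\kappa'=\lambda\kappa+\tilde\kappa$, we have $(\kappa_{T'}-\kappa_{T'-\delta})/\delta\to\lambda\kappa_{T'}+\phi$ in $L^2$ as $\delta\to0$. Take $t_1=T'-\delta$, $t_2=T'$ and $\psi=\kappa_{T'}/\|\kappa_{T'}\|_{L^2}$. Row and column operations give
\[
\lim_{\delta\to0}\frac{\det[G(t_i,t_j)]}{\delta^2\|\kappa_{T'}\|^2_{L^2}}=\mathcal B(\phi,\phi)\mathcal B(\psi,\psi)-\mathcal B(\phi,\psi)\mathcal B(\psi,\phi).
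\]
As $\lambda\to\infty$, we have $\kappa(t)=\lambda^{-1}e^{\lambda t}\big(\tilde\kappa(0)(1-e^{-\lambda t})+O(1/\lambda)\big)$. So $\psi$ concentrates at $s=0$ and tends weakly to zero. Thus the mixed terms tend to zero, and $\liminf\mathcal B(\psi,\psi)\ge\inf w>0$ because $R_c$ is compact. The determinant is therefore negative for $\lambda$ large and then $\delta$ small. It remains negative if we take $b_0>0$ small.

The matrix $[G(t_i,t_j)]$ then has a negative eigenvalue, with a real eigenvector $p$. After discarding an index with $p_i=0$, if there is one, \eqref{matrix} holds with $q=0$. Let $\pi_0,\pi,\mathcal I$ be given by Lemma \ref{lem:spread}, and set
\[
\pi_1=\pi_0+\eps\pi,\qquad\mu^j=S\E Y+KS\,U[\pi_j].
\]
For small $\eps>0$ we have $\sup_{\mathcal I}(\pi_1-\pi_0)(\mu^1-\mu^0)<0$. Hence the function
\[
\omega=-\frac{\pi_1-\pi_0}{\mu^1-\mu^0}\,\ind_{\mathcal I}
\]
is bounded and nonnegative. Take $\varphi_T=f_1=g_1=0$ and
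\[
\varphi(t,y)=e^{rt}\big(\varpi(t)-\omega(t)y\big),\qquad\varpi=\pi_0+\omega\mu^0 .
\]
Then $\varphi(t,\mu^j(t))=e^{rt}\pi_j(t)$, so $\mu^0$ and $\mu^1$ are two different solutions of \eqref{fixed}.

If $L$ is quadratic, $U$ is affine. In terms of the unknown $\hat\pi=\varpi-\omega\mu$, equation \eqref{fixed} becomes
\[
(\Id+\omega G)\hat\pi=\varpi-\omega\big(S\E Y+KS\,U[0]\big).
\]
The operator $\omega G$ is compact on $L^\infty(0,T)$, and we have just shown that $\Id+\omega G$ is not injective. It is therefore not surjective, and for a suitable bounded $\varpi$ there is no solution.
\end{proof}

When $2a+\gamma_0<r$ and $T^*<\infty$, the theorem places the optimal bound on $d$ in the interval $[d^*,T^*]$. We do not know its exact value.

\end{document}
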